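# BD-Regular Zeros of Equations Whose Components Are Smooth off Their Zero Sets: Normal Forms and Balanced Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulbrich's trust-region method for semismooth equations $H(x)=0$ assumes that each component $H_i$ is continuously differentiable wherever it does not vanish. We show that this assumption is rigid. Near a BD-regular zero, every locally Lipschitz map $H$ with this property becomes piecewise linear after a bi-Lipschitz change of variables. The normal form is given by a balanced simplicial cell complex with signs on its vertices, and this complex is a complete invariant.

For subanalytic $H$, and for all $H$ in dimension $n\le4$, the complexes that occur are exactly the signed balanced PL spheres. Each of them is realized by a strongly semismooth equation. In the remaining cases, a further complex can occur only if one of its links is an exotic 4-sphere.

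It follows, without semismoothness, that the zero is isolated, that an error bound holds, and that for small $y$ the number of nearby solutions of $H(x)=y$ depends only on the signs of the $y_i$. We determine all possible solution counts on the open orthants. We also prove global unique solvability when the inverses of the B-subdifferential are uniformly bounded.

**Key words.** semismooth equation, BD-regularity, normal form, error bound, balanced complex, PL sphere, mixed complementarity problem.

**AMS subject classifications.** 49J52, 90C31, 90C33, 57Q15, 57R10

## 1. Introduction.

This paper concerns the local structure of a system of equations

$$H(x)=0, \tag{1.1}$$

where $H:U\to\mathbb R^n$ is locally Lipschitz continuous on an open set $U\subset\mathbb R^n$. Ulbrich [27] solves such systems, subject to bounds, under two assumptions:

- (A1) $H$ is semismooth.
- (A2) For every $i$, the component $H_i$ is $C^1$ on the open set $\{H_i\ne0\}$.

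The second assumption serves there as a convenient sufficient condition for

- (A2′) $h=\|H\|^2/2$ is $C^1$,

which was also used by Jiang and Ralph [10]. Fast local convergence is proved at *BD-regular* zeros $\bar x$, that is, zeros at which all matrices in the B-subdifferential $\partial_BH(\bar x)$ are nonsingular.

We ask: *what can an equation satisfying* (A2) *look like near a BD-regular zero?*

BD-regularity alone says little, since $H$ may fold and branch. One might expect a differentiability assumption to add nothing topological, and (A2′) does leave a continuum of possibilities (Remark 5.3). Under (A2), however, the answer is combinatorial. We prove the following.

- **Normal form** (section 3). The connected components of the sets $\{\operatorname{sign}H=\tau\}$ near $\bar x$ are the cells of a finite complex $K$. In suitable bi-Lipschitz coordinates, $H$ maps each cell linearly onto a face of a coordinate orthant. Two equations differ by a change of variables if and only if their complexes are isomorphic. Assumption (A1) is not needed.
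- **Classification** (section 4). Every signed balanced PL sphere occurs, for an $H$ that is 1-order semismooth and subanalytic. No other complex occurs if $H$ is subanalytic or $n\le4$. In general, any other complex would have an exotic 4-sphere among its links.
- **Perturbations** (section 5). For small $y$, the number of solutions of $H(x)=y$ near $\bar x$ depends only on $\operatorname{sign}y$. For $n\ge2$, the counts on the $2^n$ open orthants are subject to exactly two restrictions: they have equal parity, and their support is nonempty and connected.

For semismooth maps, Pang and Qi [19] showed that a BD-regular zero is isolated and admits an error bound. Descriptions of the perturbed solution set have required more. Clarke's inverse function theorem [4] and its global version by Pourciau [22] assume that all matrices in the convex hull of $\partial_BH$ are nonsingular. The theorems of Gowda [7] and of Pang, Sun and Sun [20], and those for piecewise smooth maps [24], characterize local homeomorphisms by conditions such as coherent orientation and index $\pm1$. For characterizations of BD-regularity in composite optimization, see [9].

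Our results need none of these additional hypotheses, and they describe the noninvertible case as well. Topological normal forms for real-valued selections of smooth functions go back to Jongen and Pallaschke [11]. We know of no earlier classification for (1.1).

Several of our tools come from topology. Maps defined by coloring a triangulation go back to Alexander [1]; see [21] for recent work. Balanced complexes and simplicial posets were studied by Stanley [26] and Björner [2]. The construction in section 4.2 adapts the obstruction theory of Thom and Munkres [17] for smoothing triangulated manifolds. Davis [5] treats related questions for manifolds with corners. The insertion used in section 5 is the dipole move of Ferri and Gagliardi [6].

Section 2 collects the topological background. The normal form is derived in section 3, and section 4 determines which complexes occur. Section 5 treats perturbed equations, and section 6 applies the results to mixed complementarity problems.

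**Notations.** The Euclidean norm is $\|\cdot\|$, and $e_1,\dots,e_n$ are the unit vectors. Signs of vectors are taken componentwise. For $\tau\in\{-1,0,1\}^n$ and a given $0<\varepsilon\le\infty$, we put

$$O_\tau=\{y;\ \operatorname{sign}y=\tau,\ \|y\|<\varepsilon\}.$$

The closure of $O_\tau$ *within* $\{\|y\|<\varepsilon\}$ is $\bar O_\tau$. A sign vector without zero entries is called *full*. For an index set $I$ we write $H_I=(H_i)_{i\in I}$. Semismoothness and $\partial_BH$ are defined as in [27, §2].

## 2. Some Notions of Topology.

DEFINITION 2.1. [2] A *simplicial cell complex* $K$ is a finite poset with least element $\emptyset$ in which every interval $[\emptyset,c]$ is a Boolean lattice. We identify $K$ with the associated complex of simplices. Different cells may have the same vertices. The vertex set of the cell $c$ is $V(c)$. The *link* of $c$ is the simplicial cell complex $K_c=\{c';\ c'\ge c\}$. In particular, $K_\emptyset=K$. □

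The *cone* $CK$ is obtained by gluing the Euclidean orthants $[0,\infty)^{V(c)}$ according to the face relation. It carries the path metric and a coordinate function $t_v\ge0$ for each vertex $v$. By barycentric subdivision we may regard it as a polyhedral cone in a Euclidean space. The open cones of all cells $c'\ge c$ form the open set

$$\operatorname{St}(c)=(0,\infty)^{V(c)}\times CK_c. \tag{2.1}$$

We call $K$ a *PL sphere* if it is piecewise linearly homeomorphic to the boundary of a simplex. All links of a PL sphere are PL spheres [23].

DEFINITION 2.2. A *signed complex of order $n$* is a simplicial cell complex whose maximal cells have $n$ vertices, together with vertex labels $\lambda(v)\in\{\pm e_1,\dots,\pm e_n\}$ that are linearly independent on each cell. If $\lambda(v)=\pm e_i$, then $v$ has *color* $i$. The *sign* of a cell $c$ is $\sum_{v\in V(c)}\lambda(v)$. We put

$$\pi_K=\sum_v t_v\,\lambda(v):CK\to\mathbb R^n,\qquad C_\varepsilon K=\{\|\pi_K\|<\varepsilon\}.$$

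Isomorphisms are required to preserve labels. □

Thus a signed complex is a balanced complex with a sign on each vertex. The barycentric subdivision of any PL sphere of dimension $n-1$, colored by dimension and given arbitrary signs, is an example.

The following classical results are used in section 4 only.

PROPOSITION 2.3.

(a) [25] *Two polyhedra that are related by a homeomorphism with locally subanalytic graph are PL homeomorphic.*

(b) [15, 23] *For $d\ne4$, a closed PL manifold that is homotopy equivalent to $S^d$ is a PL sphere.*

(c) [3, 16] *For $d\le3$, a smooth manifold homeomorphic to $S^d$ is diffeomorphic to $S^d$. A smooth 4-manifold whose Whitehead triangulation is a PL sphere is diffeomorphic to $S^4$.*

(d) [13, 14] *For $d\ge5$, the oriented diffeomorphism classes of smooth homotopy $d$-spheres form an abelian group $\Theta_d$ under connected sum. Reversing the orientation gives the inverse, and the boundary of a compact contractible manifold represents $0$. Removing a disc and gluing it back by an orientation-preserving diffeomorphism $u$ of $S^{d-1}$ adds a class that depends only on the isotopy class of $u$. Every element of $\Theta_d$ arises in this way.*

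(e) [8, §2.5], [28, Ch. IV] *Smooth maps between real-analytic manifolds can be approximated in the strong $C^1$ topology by analytic maps. A closed analytic manifold has a subanalytic Whitehead triangulation.*

The triangulation in (e) is obtained from an analytic embedding by projecting a nearby polyhedron onto the manifold. By an *exotic 4-sphere* we mean a closed PL manifold that is homotopy equivalent to $S^4$ but is not a PL sphere.

## 3. The Normal Form.

Throughout this section, $H$ is locally Lipschitz and satisfies (A2). We consider an open set $W\subset U$ on which

$$V\text{ is nonsingular and }\|V^{-1}\|\le C\qquad\text{for all }V\in\partial_BH(x),\ x\in W. \tag{3.1}$$

Let $Z=\{x\in W;\ \operatorname{sign}H(x)\text{ is full}\}$. On $Z$, the map $H$ is a local $C^1$-diffeomorphism. Moreover, $Z$ is dense in $W$. Otherwise some $H_i$ would vanish on an open set, and the matrices in $\partial_BH$ would have a zero row there.

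Our main hypothesis is

$$W\text{ is a connected component of }\{x\in U;\ \|H(x)\|<\varepsilon\},\text{ and }\overline W\subset U. \tag{3.2}$$

A *branch* is a continuous map $g:\bar O_\sigma\to W$, with $\sigma$ full, such that $H\circ g=\mathrm{id}$. Its image is closed in $W\cap\{\|H\|<\varepsilon\}$, because it is described there by $H(x)\in\bar O_\sigma$ and $g(H(x))=x$.

LEMMA 3.1. *Let* (3.1) *hold, and let $x\in Z$ satisfy $\|H(x)\|<\varepsilon$. Assume that* (3.2) *holds, or that $W$ contains the closed ball of radius $2C\varepsilon$ about $x$. Then exactly one branch passes through $x$. Every branch is $C$-Lipschitz.*

*Proof.* Let $H(x)\in O_\sigma$. We lift the segment from $H(x)$ to a point $y\in O_\sigma$ through the local diffeomorphism $H|_Z$, starting at $x$. By (3.1), a lift is $C$-Lipschitz with respect to arc length. Hence a lift on a half-open interval has a limit. Under either assumption this limit lies in $W$. It lies in $Z$, since its image is in $O_\sigma$.

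Thus every such segment can be lifted. Since $O_\sigma$ is convex, the lifts define a $C^1$ right inverse $g:O_\sigma\to Z$; see [18, §5.3].

Every continuous right inverse $O_\sigma\to Z$ satisfies $\|g'\|\le C$ and is therefore $C$-Lipschitz. So $g$ extends to $\bar O_\sigma$, and the extension takes values in $W$ for the same reason as before. Finally, the set on which two branches agree is open and closed in $O_\sigma$. This gives uniqueness. □

LEMMA 3.2. *Let* (3.1) *hold. Then only finitely many branches have an image that meets a given compact set $Q\subset W$.*

*Proof.* Choose $r>0$ such that the closed $Cr$-neighborhood $Q'$ of $Q$ lies in $W$. Let $L$ be a Lipschitz constant of $H$ on $Q'$.

If $g(y)\in Q$, then $g$ maps $A=\{y'\in O_\sigma;\ \|y'-y\|<r\}$ into $Q'$. By convexity of $O_\sigma$, the volume of $A$ is at least some $v>0$ that does not depend on $y$ or $\sigma$. Since $H(g(A))=A$, the open set $g(A)$ has volume at least $L^{-n}v$. The sets $g(O_\sigma)$ belonging to different branches are disjoint. As $Q'$ has finite volume, the assertion follows. □

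Under (3.1) and (3.2), the images of the branches therefore form a locally finite family of relatively closed subsets of $W$. They contain the dense set $Z$, so they cover $W$.

The next lemma is the central step. It says that branches can meet only along entire faces.

LEMMA 3.3. *Let* (3.1) *and* (3.2) *hold. If two branches agree at one point of $O_\tau$, then they agree on $\bar O_\tau$.*

*Proof.* We use induction on the number of zero entries of $\tau$. The case $\tau=0$ is trivial. Since $O_\tau$ is connected and dense in $\bar O_\tau$, it suffices to show that the set of agreement is open in $O_\tau$.

Let two branches take the value $x$ at $y\in O_\tau$, and put $I=\{i;\ \tau_i\neq0\}$. By (A2), $H_I$ is $C^1$ near $x$. Its Jacobian at $x$ consists of rows of a matrix in $\partial_BH(x)$ and thus has full rank. Hence $x$ has arbitrarily small open neighborhoods $N\subset W$ in which all fibers of $H_I$ are connected.

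Let $\mathcal B$ be the finite set of branches whose image contains $x$. We choose $N$ so small that it meets the image of no other branch. Each $g\in\mathcal B$ is defined on $O_\tau$ and satisfies $g(y)=x$.

Now let $y'\in O_\tau$ be close to $y$. Then all points $g(y')$, $g\in\mathcal B$, lie in the connected set

$$F=N\cap\{H_I=y'_I\}.$$

For each of these points $z$, let

$$F_z=F\cap\bigcup_{g\in\mathcal B,\ g(y')=z}\operatorname{im}g.$$

These finitely many sets are nonempty and closed in $F$, and they cover $F$.

We claim that they are pairwise disjoint. Suppose that the images of $g,g'\in\mathcal B$ share a point $x''\in F$. Then $g$ and $g'$ agree at $y''=H(x'')$, and $y''_I=y'_I$. There are two cases.

1. $y''=y'$. Then $g(y')=g'(y')$.
2. $y''\neq y'$. Then $\tau''=\operatorname{sign}y''$ has fewer zero entries than $\tau$. By induction, $g=g'$ on $\bar O_{\tau''}$. This set contains $y'$, so again $g(y')=g'(y')$.

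This proves the claim. Since $F$ is connected, there is only one point $z$. Hence all branches in $\mathcal B$ agree at $y'$. □

THEOREM 3.4. *Let $H$ be locally Lipschitz and satisfy* (A2). *Let $0<\varepsilon\le\infty$, and let $W$ satisfy* (3.1) *and* (3.2). *Then $W$ contains exactly one zero $\bar x$ of $H$, and*

$$\|x-\bar x\|\le C\|H(x)\|\qquad\text{for all }x\in W. \tag{3.3}$$

*Moreover, there are a signed complex $K$ of order $n$ and a homeomorphism $\Gamma:C_\varepsilon K\to W$ such that*

$$H\circ\Gamma=\pi_K. \tag{3.4}$$

*The map $\Gamma$ is $C$-Lipschitz, and $\Gamma^{-1}$ is locally Lipschitz. The cells of $K$ of sign $\tau$ correspond to the connected components of $W\cap\{\operatorname{sign}H=\tau\}$.*

*Proof.* By Lemma 3.3, two branches whose images intersect agree at $0$. Group the branches according to their value at $0$. The unions of the images in these groups form a locally finite partition of $W$ into relatively closed sets. Since $W$ is connected, all branches have the same value $\bar x$ at $0$.

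By Lemma 3.2 there are only finitely many branches. Every $x\in W$ equals $g(H(x))$ for some branch $g$. This proves (3.3) and the uniqueness of the zero.

Let $K$ be the collection of all sets $g(O_\tau)$, where $g$ is a branch defined on $O_\tau$. By Lemma 3.3, any two of these sets are equal or disjoint. The closure of $g(O_\tau)$ in $W$ is $g(\bar O_\tau)$, which is the union of the sets $g(O_{\tau'})$ over all faces $O_{\tau'}$ of $O_\tau$. Ordered by inclusion of closures, $K$ is therefore a simplicial cell complex. We give the vertex $g(O_{\pm e_i})$ the label $\pm e_i$.

The cells of sign $\tau$ are finitely many, connected, and relatively closed in $W\cap\{\operatorname{sign}H=\tau\}$. So they are the components of this set.

The branches combine to a bijection $\Gamma:C_\varepsilon K\to W$ that satisfies (3.4). It is $C$-Lipschitz on each closed cell, and hence for the path metric.

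Finally, consider a ball in $W$ on which $H$ is $L$-Lipschitz. On the image of each branch, $\Gamma^{-1}$ is $H$ followed by the isometric inclusion of an orthant. These images form a finite closed cover. Therefore, every segment in the ball can be split into finitely many subsegments, each with both endpoints in a single image. It follows that $\Gamma^{-1}$ is $L$-Lipschitz on the ball. □

Taking $\varepsilon=\infty$ gives a global result.

COROLLARY 3.5. *Let $H:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz and satisfy* (A2), *and let* (3.1) *hold on $\mathbb R^n$. Then $H$ has exactly one zero, and* (3.3) *and* (3.4) *hold on all of $\mathbb R^n$.*

For semismooth $H$, the uniqueness statement can also be approached by a mountain pass argument in the spirit of [12]. We now turn to the local situation.

COROLLARY 3.6. *Let $H$ be locally Lipschitz and satisfy* (A2), *and let $\bar x$ be a BD-regular zero. Then, for all small $\varepsilon>0$, Theorem 3.4 applies to the component $W_\varepsilon$ of $\{\|H\|<\varepsilon\}$ that contains $\bar x$.*

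*Proof.* The mapping $\partial_BH$ is upper semicontinuous and has compact values. Hence (3.1) holds, for some $C$, on an open ball $W$ about $\bar x$ with $\overline W\subset U$.

Choose $\varepsilon$ and then a concentric ball $B$ so small that $\|H\|<\varepsilon$ on $B$ and the closed $2C\varepsilon$-neighborhood of $B$ lies in $W$. By Lemmas 3.1 and 3.2, finitely many branches cover $Z\cap B$. Their images are relatively closed, so they cover $B$. Each image contains only one zero of $H$. Therefore $\bar x$ is an isolated zero.

Consequently, $\|H\|$ has a positive minimum on some sphere about $\bar x$ that lies in $W$. If $\varepsilon$ is below this minimum, then $W_\varepsilon$ lies inside the sphere, and (3.2) holds. □

For $\varepsilon'<\varepsilon$ we have $W_{\varepsilon'}=\Gamma(C_{\varepsilon'}K)$. So the complex does not depend on the small parameter $\varepsilon$, and we denote it by $K(H,\bar x)$.

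THEOREM 3.7. *Let $H$ and $G$ be locally Lipschitz and satisfy* (A2), *with BD-regular zeros $\bar x$ and $\bar z$, respectively. Let $\Psi$ stand for a homeomorphism between neighborhoods of $\bar z$ and $\bar x$ with $\Psi(\bar z)=\bar x$. Then the following are equivalent:*

(a) *$K(G,\bar z)$ and $K(H,\bar x)$ are isomorphic.*

(b) *$G=H\circ\Psi$ for some bi-Lipschitz $\Psi$.*

(c) *$\operatorname{sign}G=\operatorname{sign}(H\circ\Psi)$ for some $\Psi$.*

*Proof.* If (a) holds, we identify the two complexes and take $\Psi=\Gamma_H\circ\Gamma_G^{-1}$. This gives (b), and (b) implies (c).

Assume (c). The sets $W^G_\varepsilon$ and the sets $\Psi^{-1}(W^H_\varepsilon)$ form two neighborhood bases of $\bar z$. To each such neighborhood we assign the poset of components of its intersections with the sets $\{\operatorname{sign}G=\tau\}$. Inclusions induce maps of posets that preserve order and signs. Within each of the two bases, these maps are isomorphisms.

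Choose neighborhoods $B'\subset A'\subset B\subset A$ alternately from the two bases. The maps induced by $B'\subset B$ and $A'\subset A$ are isomorphisms. Hence so is the map induced by $A'\subset B$. This proves (a). □

We call two zeros *equivalent* if these conditions hold.

EXAMPLE 3.8. We identify $\mathbb R^2$ with $\mathbb C$ where convenient. In each case $H(0)=0$.

1. The identity has the boundary of the cross-polytope as its complex.
2. The map $(|x_1|,\dots,|x_n|)$ has the same complex with all labels positive.
3. For an integer $m\ge1$, the map $z^m/|z|^{m-1}$ has a $4m$-gon.
4. The map $re^{i\theta}\mapsto r(|\cos(\theta/2)|,|\sin(\theta/2)|)$ has two edges with the same endpoints.
5. The spiral map $z\,e^{i\log|z|}$ is equivalent to the identity. Its Newton iteration is $z\mapsto iz$. So (A1), although irrelevant for the normal form, cannot be dropped from the local convergence theory in [27]. □

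## 4. Classification.

### 4.1. Necessary Conditions.

THEOREM 4.1. *Let $H$ be locally Lipschitz and satisfy* (A2), *let $\bar x$ be a BD-regular zero, and put $K=K(H,\bar x)$.*

(a) *Every link of $K$, including $K$ itself, is homotopy equivalent to the sphere of its dimension.*

(b) *Either $K$ is a PL sphere, or one of its links is an exotic 4-sphere. In particular, $K$ is a PL sphere if $n\le4$.*

(c) *If $H$ is subanalytic near $\bar x$, then $K$ is a PL sphere.*

*Proof.* (a) Let $x$ be a point of a cell $c$, let $I$ be the set of colors of $c$, and let $d=\dim K_c=n-1-|I|\ge0$. As in Lemma 3.3, the fiber $\{H_I=H_I(x)\}$ is a $C^1$ manifold of dimension $d+1$ near $x$. By (2.1) and (3.4), $\Gamma^{-1}$ identifies a neighborhood of $x$ in this fiber with a neighborhood of the apex in $CK_c$.

Thus the apex has two bases of punctured neighborhoods. One consists of sets homotopy equivalent to $K_c$, the other of sets homotopy equivalent to $S^d$. Within each base the inclusions are homotopy equivalences. Interleaving the two bases gives $K_c\simeq S^d$.

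(b) If $K$ is not a PL sphere, choose a link $K_c$ of least dimension that is not a PL sphere. Its proper links are links of $K$ of smaller dimension. So $K_c$ is a closed PL manifold. By (a) and Proposition 2.3(b), it has dimension $4$.

(c) For small $\varepsilon$, the cells in $W_\varepsilon$ are components of relatively compact subanalytic sets and are therefore subanalytic. On each closed cell, $\Gamma$ is an inverse of $H$. Hence $\Gamma$ has a subanalytic graph. By Proposition 2.3(a), $C_\varepsilon K$ is PL homeomorphic to the open set $W_\varepsilon\subset\mathbb R^n$. So it is a PL manifold, and the link $K$ of its apex is a PL sphere. □

### 4.2. Realization.

THEOREM 4.2. *Let $K$ be a signed complex of order $n$ that is a PL sphere. Then there is a map $H:\mathbb R^n\to\mathbb R^n$ with $K(H,0)\cong K$ and the following properties:*

(a) *$H$ is Lipschitz, positively homogeneous, subanalytic, and 1-order semismooth.*

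(b) *Each $H_i$ is real-analytic on $\{H_i\ne0\}$.*

(c) *Condition* (3.1) *holds on $\mathbb R^n$.*

A PL homeomorphism $CK\to\mathbb R^n$ would not give (b). We need coordinates in which every function $t_v$ is smooth on all of $\operatorname{St}(v)$. We construct them for all links at once.

LEMMA 4.3. *Let $K$ be as in Theorem 4.2. There are homeomorphisms $\Phi_c:CK_c\to\mathbb R^{\dim K_c+1}$, one for each cell $c\in K$, with the following properties.*

(P1) *$\Phi_c$ is positively homogeneous, bi-Lipschitz, and subanalytic.*

(P2) *For every $c'>c$, the map $\Phi_c$ and the chart $\mathrm{id}\times\Phi_{c'}$ differ by an analytic diffeomorphism on the open subset $(0,\infty)^{V(c')\setminus V(c)}\times CK_{c'}$ of $CK_c$.*

*Proof.* We use induction on $d=\dim K_c$. For maximal cells, $CK_c$ is a point. Let $d\ge0$, and suppose that the maps have been chosen for all links of dimension less than $d$. Consider the cells $c$ with $\dim K_c=d$. They have dimension $q=n-2-d\ge-1$.

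*Step 1: The manifolds $\Sigma_c$.* The charts $\mathrm{id}\times\Phi_{c'}$, $c'>c$, cover $CK_c\setminus\{0\}$. They are analytically compatible. Indeed, if a point lies in two chart domains, then by (P2) both charts are compatible near this point with the chart of the cell that contains it.

Thus $CK_c\setminus\{0\}$ is an analytic manifold. Dilations act linearly in each chart. The quotient by the dilations is a closed analytic $d$-manifold $\Sigma_c$, and the natural homeomorphism $K_c\to\Sigma_c$ is locally subanalytic.

A partition of unity on $\Sigma_c$ gives a smooth positive function on $CK_c\setminus\{0\}$ that is homogeneous of degree one. We approximate it by an analytic function. A suitable level set of the approximation is an analytic hypersurface that meets every ray once and transversally. Let $\rho_c$ be the homogeneous function that equals $1$ on this hypersurface. Then $p\mapsto(\rho_c(p),[p])$ is an analytic diffeomorphism from $CK_c\setminus\{0\}$ onto $(0,\infty)\times\Sigma_c$.

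We fix orientations as follows. Orient $CK$, and order the vertices of each cell by color. Orient $CK_c$ so that (2.1) is an oriented product, and orient $\Sigma_c$ as the boundary of $\{\rho_c\le1\}$.

If $c'>c$ has one more vertex than $c$, then the corresponding vertex of $K_c$ has a neighborhood in $\Sigma_c$ that is a copy of $CK_{c'}$. The two orientations of this copy differ by the incidence number $[c':c]$, up to a sign that depends only on $\dim c$. Such common signs play no role below, and we suppress them.

*Step 2: Coning.* Suppose that $\Sigma_c$ is diffeomorphic to $S^d$. By Proposition 2.3(e) there is an analytic diffeomorphism $f_c:\Sigma_c\to S^d$, which we take orientation-preserving. Put

$$\Phi_c(p)=\rho_c(p)\,f_c([p]),\qquad\Phi_c(0)=0. \tag{4.1}$$

Then (P2) holds by construction.

By induction, $\Phi_c$ is locally bi-Lipschitz and locally subanalytic off the apex. Homogeneity and the compactness of $\Sigma_c$ make the local Lipschitz constants uniform. Both spaces carry path metrics, so $\Phi_c$ is bi-Lipschitz. Its graph is the cone over a compact subanalytic set. This proves (P1).

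It remains to arrange that all $\Sigma_c$ are standard spheres.

*Step 3: The case $d\le4$.* For $d\le3$, Proposition 2.3(c) applies directly. For $d=4$, take a subanalytic Whitehead triangulation of $\Sigma_c$. By Proposition 2.3(a), it is PL homeomorphic to the PL sphere $K_c$. So Proposition 2.3(c) applies again.

*Step 4: The case $d\ge5$.* Consider the chain

$$z=\sum_{\dim c=q}[\Sigma_c]\,c$$

in the augmented cellular chain complex of $K$ with coefficients in $\Theta_d$.

We claim that $\partial z=0$. There is nothing to prove if $q=-1$. Otherwise, let $b$ be a cell of dimension $q-1$. The vertices of the $(d+1)$-sphere $K_b$ correspond to the $q$-cells $c>b$. As in Step 1, the charts already chosen define an analytic structure on the complement of these vertices. Near the vertex $c$, this structure is that of $CK_c\setminus\{0\}$.

Remove the sets $\{\rho_c<\delta\}$ for a small $\delta>0$. What remains is a compact smooth manifold $Y$ with boundary components $[c:b]\,\Sigma_c$. It is a deformation retract of a sphere with finitely many punctures, so it is simply connected.

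Next, remove tubular neighborhoods of disjoint arcs that join one boundary component of $Y$ to each of the others. The resulting manifold is still simply connected, because the arcs have codimension at least three. It is acyclic by Alexander duality, because the removed cones and tubes form a contractible set. Hence it is contractible. Its boundary is the connected sum of the manifolds $[c:b]\,\Sigma_c$. By Proposition 2.3(d),

$$\sum_{c>b}[c:b]\,[\Sigma_c]=0.$$

This proves the claim.

Since $K$ is a sphere of dimension $n-1>q$, its reduced homology vanishes in degree $q$. Therefore $z=\partial z'$ for some $(q+1)$-chain $z'$.

We now revise the choices made at the preceding stage. For each $(q+1)$-cell $c'$, replace $f_{c'}$ in (4.1) by $u_{c'}\circ f_{c'}$, where $u_{c'}$ is an orientation-preserving analytic diffeomorphism of $S^{d-1}$. Properties (P1) and (P2) remain valid for all maps chosen so far.

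The effect on $\Sigma_c$ is to remove a disc about each vertex $c'$ and to glue it back by $u_{c'}$. So if $\vartheta_{c'}\in\Theta_d$ is the class of $u_{c'}$, the chain $z$ changes by $\partial\sum\vartheta_{c'}c'$. By Proposition 2.3(d) and (e), the classes $\vartheta_{c'}$ can be prescribed. We choose $\sum\vartheta_{c'}c'=-z'$. Then all $\Sigma_c$ become diffeomorphic to $S^d$, and Step 2 completes the induction. □

*Proof of Theorem 4.2.* Put $H=\pi_K\circ\Phi_\emptyset^{-1}$. By (P1), $H$ is Lipschitz, positively homogeneous, and subanalytic.

If $H_i(x)\ne0$, then $\Phi_\emptyset^{-1}(x)\in\operatorname{St}(v)$ for a vertex $v$ of color $i$. There $H_i$ corresponds to $\pm t_v$, and $t_v$ is a coordinate of the chart $\mathrm{id}\times\Phi_v$. So (b) follows from (P2).

For the semismoothness, we show by induction on $\dim K_c$ that $f=t_v\circ\Phi_c^{-1}$ is 1-order semismooth for every vertex $v$ of $K_c$. Off the origin, we use a chart $\mathrm{id}\times\Phi_{c'}$. In this chart, $t_v$ is either one of the first coordinates or a sum of coordinate functions of $CK_{c'}$. The assertion then follows from the induction hypothesis, (P2), and the chain rule [27, Prop. 2.8].

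At the origin we use homogeneity. Euler's identity $f'(s)s=f(s)$ holds at points of differentiability and passes to limits and convex combinations. Hence $Vs=f(s)=f'(0,s)$ for all $V\in\partial f(s)$. This completes the proof of (a).

To prove (c), let $C_0$ be a Lipschitz constant of $\Phi_\emptyset$, and let $H$ be differentiable at $x$. A maximal cell containing $\Phi_\emptyset^{-1}(x)$ gives a $C_0$-Lipschitz right inverse $g$ of $H$ on a closed orthant with sign vector $\sigma$, such that $g(y)=x$ for $y=H(x)$. The quotients

$$\frac{g(y+t\sigma_ie_i)-g(y)}{t},\qquad t\downarrow0,$$

have an accumulation point $s_i$ with $\|s_i\|\le C_0$ and $H'(x)s_i=\sigma_ie_i$. Therefore $H'(x)$ is nonsingular and $\|H'(x)^{-1}\|\le\sqrt n\,C_0$. This bound passes to $\partial_BH$.

Finally, $H\circ\Phi_\emptyset=\pi_K$ shows that $K(H,0)\cong K$. □

Combining Theorems 3.7, 4.1 and 4.2 gives the classification.

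COROLLARY 4.4. *Consider BD-regular zeros of subanalytic maps in $n$ variables that satisfy* (A1) *and* (A2). *The assignment $(H,\bar x)\mapsto K(H,\bar x)$ is a bijection from their equivalence classes onto the isomorphism classes of signed PL spheres of order $n$. For $n\le4$, the word "subanalytic" can be omitted.*

## 5. Perturbed Equations.

Let $\bar x$ be a BD-regular zero of a locally Lipschitz map $H$ that satisfies (A2). Let $W=W_\varepsilon$ be as in Corollary 3.6. We write $\nu(\tau)$ for the number of cells of $K(H,\bar x)$ of sign $\tau$.

THEOREM 5.1. *Under these assumptions the following statements hold.*

(a) *For $\|y\|<\varepsilon$, the equation $H(x)=y$ has exactly $\nu(\operatorname{sign}y)$ solutions in $W$. On each $\bar O_\tau$ there are $\nu(\tau)$ solution functions, all $C$-Lipschitz, that give all solutions for $y\in O_\tau$.*

(b) *If the full sign vectors $\sigma$ and $\sigma'$ differ in exactly one entry, and $\tau=(\sigma+\sigma')/2$, then $\nu(\sigma)+\nu(\sigma')=2\nu(\tau)$.*

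(c) *If $H$ is $L$-Lipschitz on $W$, then $\sum_{\sigma\text{ full}}\nu(\sigma)\le(2LC)^n$. Hence only finitely many equivalence classes exist for given $n$ and a given bound on $LC$.*

(d) *$H$ maps $W$ homeomorphically onto $\{\|y\|<\varepsilon\}$, with $C$-Lipschitz inverse, if and only if $\nu(\sigma)\le1$ for all full $\sigma$.*

*Proof.* Part (a) restates Theorem 3.4.

(b) By Theorem 4.1(a), the link of a cell of sign $\tau$ consists of two points. So this cell lies in exactly two maximal cells, whose signs belong to $\{\sigma,\sigma'\}$. Conversely, each maximal cell of sign $\sigma$ or $\sigma'$ has exactly one face of sign $\tau$. Counting incidences gives (b).

(c) Let $\omega$ be the volume of the unit ball. The image of each branch has volume at least $L^{-n}2^{-n}\omega\varepsilon^n$. By (3.3), $W$ has volume at most $\omega(C\varepsilon)^n$.

(d) Necessity is clear. Conversely, by (b) all $\nu(\sigma)$ with $\sigma$ full have the same parity, and they do not all vanish. So they all equal $1$, and (b) shows that the branches on adjacent orthants agree on the common wall.

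Any two closed orthants that contain a point $y$ are joined by a chain of adjacent orthants containing $y$. Thus the branches combine to one map on the ball. This map is $C$-Lipschitz, and its image is $W$. □

The next result shows that the counts are otherwise almost unrestricted. We regard $\{-1,1\}^n$ as the vertex set of the graph of the $n$-cube.

THEOREM 5.2. *Let $n\ge2$. A function $\nu:\{-1,1\}^n\to\{0,1,2,\dots\}$ gives the solution counts on the open orthants at a BD-regular zero of some map satisfying* (A1) *and* (A2) *if and only if*

(i) *all values of $\nu$ have the same parity, and*

(ii) *the set $\{\sigma;\ \nu(\sigma)>0\}$ is nonempty and connected.*

*Proof.* The necessity of (i) follows from Theorem 5.1(b). By Theorem 4.1(a), all links of positive dimension are connected. By induction on the dimension, any two maximal cells are then joined by a chain in which consecutive cells share a facet. The signs of consecutive cells are equal or adjacent. This proves (ii).

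For sufficiency, by Theorem 4.2 it is enough to construct a signed PL sphere with the given counts. Suppose that a signed PL sphere has a maximal cell $A$ of sign $\sigma$. Let $\sigma'$ be a full sign vector that agrees with $\sigma$ except possibly in entry $i$. We show how to increase $\nu(\sigma')$ by two without changing the other values on full sign vectors.

Take two new simplices of sign $\sigma'$ and glue them along all facets that contain the vertex of color $i$. Their union $B$ is the cone over a PL sphere with two maximal cells $c_1$ and $c_2$. So $B$ is a PL ball.

Glue $c_1$ to the facet of $A$ opposite to the vertex of color $i$. Then $A\cup B$ is a PL ball whose boundary is isomorphic to that of $A$, labels included. Replacing $A$ by $A\cup B$ gives the required signed PL sphere.

If the prescribed values are odd, we start from the complex of the identity, for which $\nu\equiv1$. If they are even, we start from two simplices of the same sign $\sigma_0$, glued along their boundaries, where $\sigma_0$ lies in the prescribed support. In both cases, by (ii), repeated insertions produce the prescribed function. □

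In particular, for $n\ge2$, none of the $2^n$ conditions in Theorem 5.1(d) can be omitted.

REMARK 5.3. Assumption (A2) cannot be weakened to (A1) and (A2′). For $0<\alpha\le1$ and an integer $m\ge3$, consider

$$H(re^{i\theta})=re^{i\Theta(\theta)},\qquad\Theta(\theta)=\alpha\operatorname{dist}\Big(\theta,\frac{2\pi}{m}\mathbb Z\Big).$$

This map is 1-order semismooth, and $h(x)=\|x\|^2/2$. All matrices in $\partial_BH$ have singular values $1$ and $\alpha$.

The equation $H(x)=y$ has $2m$ solutions for $y$ in an open sector of angle $\alpha\pi/m$, and none outside its closure. So the count is not determined by $\operatorname{sign}y$. For $\alpha=1$ we have $L=C=1$, while $m$ is arbitrary. For fixed $m$, different values of $\alpha$ give different images, so these maps are not related by any change of variables. □

## 6. Application to the Mixed Complementarity Problem.

Let $F:U\to\mathbb R^n$ be continuously differentiable, and let $l_i<u_i$ be possibly infinite bounds. In [27, §7], the mixed complementarity problem is rewritten as (1.1) with

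$$H_i(x)=\psi_i(x_i,F_i(x)). \tag{6.1}$$

Put $m_i(a,b)=\operatorname{mid}(a-l_i,a-u_i,b)$, where mid denotes the median. Assumption (A4) of [27] includes the following properties.

- $\psi_i$ is locally Lipschitz and has the same zeros as $m_i$.
- $\psi_i$ is $C^1$ off its zero set.
- At its zeros, all generalized gradients of $\psi_i$ are nonnegative and nonzero.

We call such functions *admissible*. They include the affine-scaling functions of [27] and, for a single lower bound, the Fischer–Burmeister function and its penalized version, with the sign convention of [27].

THEOREM 6.1. *Let $H$ and $G$ be reformulations* (6.1) *of the same problem by admissible functions. Suppose that the solution $\bar x$ is BD-regular for both. Then $G=H\circ\Psi$ near $\bar x$ for a bi-Lipschitz homeomorphism $\Psi$ that fixes $\bar x$. The complex $K(H,\bar x)$ is determined by the signs of the functions $m_i(x_i,F_i(x))$ near $\bar x$.*

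*Proof.* Both maps are locally Lipschitz and satisfy (A2). Since $m_i(a+t,b+t)=m_i(a,b)+t$, every line with direction $(1,1)$ contains exactly one zero of $\psi_i$.

Near this zero, all generalized gradients of $\psi_i$ have a positive inner product with $(1,1)$, by upper semicontinuity. By the mean value theorem for Lipschitz functions, $\psi_i$ changes sign there from negative to positive. Hence $\operatorname{sign}\psi_i=\operatorname{sign}m_i$ everywhere. Thus condition (c) of Theorem 3.7 holds with the identity as $\Psi$. □

So the choice of an admissible function may affect whether a solution is BD-regular, and it may affect the behavior of an algorithm. Among BD-regular reformulations, however, it amounts locally to a choice of coordinates.

## 7. Conclusions.

Assumption (A2) was introduced in [27] to make the merit function differentiable. At a BD-regular zero it also forces $H$ to be piecewise linear up to a bi-Lipschitz change of variables, with a normal form that can be read off from the signs of the components. This yields an error bound and a full description of the perturbed solutions without semismoothness or orientation assumptions.

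The list of normal forms is complete for subanalytic equations and for all equations in at most four variables: it consists of the signed balanced PL spheres. We have not decided whether a non-subanalytic equation in five or more variables can have a complex with an exotic 4-sphere as a link. By Theorem 4.1, this is the only case left.
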